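# Substituting Quantum Memory – A Quadratic Law for Quantum Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Quantum recurrent neural networks are expected to generate sequences with far less memory than classical ones. We determine how large this saving can be. We prove that the measured output of any network with $m$ memory qubits, run for $T$ steps, can be reproduced by a classical network with $O(m^2(\log T/\varepsilon)^4)$ bits, up to changing an expected fraction $\varepsilon$ of the symbols. No stationarity, mixing or noise is assumed. We also construct a quantum network for which $\Omega(m^2/\log m)$ bits are necessary, so the exponent two is optimal. If the whole sequence has to be reproduced in total variation, the saving can instead be exponential. The upper bound holds for every source whose past and future share at most $m$ bits of mutual information.**

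## Introduction

A recurrent neural network (RNN) generates a sequence one symbol at a time and passes a memory from each step to the next. In a quantum recurrent neural network (QRNN) this memory consists of qubits. Bondarenko, Salzmann and Schmiesing [1] proposed a QRNN whose step can be any quantum channel. They trained it with a local cost, which averages the errors of the individual outputs, and with a global cost, which tests all outputs together. They closed by asking when quantum memory is needed and when classical memory can take its place.

Many results suggest that the substitution can be very expensive. For exact generation, quantum models can be arbitrarily smaller than classical ones [2–4]. For approximate sampling by two parties there is an exponential gap [5]. For machines that must respond to an external input, separations are known in streaming [6] and in sequence learning [7]. In the opposite direction, the obvious classical simulation stores a description of the memory state, which takes exponentially many bits.

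By Holevo's theorem, $m$ qubits carry at most $m$ bits of mutual information from the past outputs to the future ones. This does not by itself bound the classical memory, because producing a correlation can cost exponentially more than its mutual information [8]. The closest positive result is due to Sharan, Kakade, Liang and Valiant [9]. They showed that a window of $O(m/\varepsilon)$ symbols suffices to *predict* the next symbol with average relative entropy error $\varepsilon$.

Such per-symbol guarantees, which are also used for compressing quantum models [10], do not control a generated sequence. Consider a source that repeats one random bit, and a model that flips this bit with probability $T^{-1/2}$ per step. The prediction error of the model tends to zero, yet about half of each of its samples is wrong. A memory gap between prediction and generation was recently established for classical hidden Markov sources [11].

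Here we bound the memory needed for generation. We use the earth mover's distance between laws of whole sequences, which extends the local cost of [1] to random targets. In this distance the largest possible advantage of quantum memory turns out to be quadratic. To our knowledge, no general subexponential upper bound was known.

## Results

**The networks.** A QRNN with $m$ memory qubits repeatedly applies a channel from memory and input to memory and output. We feed it any fixed sequence of product inputs and measure each output, with outcomes in a finite alphabet $A$, $|A|\ge2$. The record $X=(X_1,\dots,X_T)$ has the law
$$
\mu(x)=\operatorname{tr}\,\Phi_{T,x_T}\circ\dots\circ\Phi_{1,x_1}(\rho_0),
$$
where each $\{\Phi_{t,x}\}_{x\in A}$ is a quantum instrument on the memory.

A *classical network with $c$ bits* has a state $S_t$ with at most $2^c$ values. It draws $(X_t,S_t)$ from a distribution that depends only on $t$ and $S_{t-1}$. A counter of $\lceil\log_2T\rceil$ further bits removes the dependence on $t$. For both kinds of network we count only the memory carried between steps. The computation within a step is unrestricted.

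**The local and the global error.** For laws on $A^T$, let
$$
\bar d(\mu,\nu)=\min\frac1T\sum_{t=1}^T\Pr(X_t\ne Y_t),\qquad
d_{\rm TV}(\mu,\nu)=\min\Pr(X\ne Y),
$$
where the minima run over couplings of $X\sim\mu$ and $Y\sim\nu$. The first is the earth mover's distance, or Ornstein's $\bar d$-distance [12]. The second is the total variation distance. If the target is a fixed sequence of basis states, they equal one minus the local cost and one minus the global cost of [1], respectively.

The distance $\bar d$ is sensitive to correlations at all time scales. If it is at most $\varepsilon$, then every statistic that changes by at most $1/T$ when one symbol changes has the same mean under both laws, up to $\varepsilon$.

**Substituting the quantum memory.** We measure entropies in nats. For $m\ge1$, we call a law *$m$-bounded* if
$$
I(X_1,\dots,X_t\,;\,X_{t+1},\dots,X_T)\le m\qquad\text{for all }t.
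$$
The record of a QRNN with $m$ memory qubits is $m$-bounded. So is the record obtained by measuring each site of a matrix-product density operator with bond dimension at most $e^m$ (Appendix A).

**Theorem 1 (Quadratic substitution).** *There is a universal constant $C$ with the following property. Let $\mu$ be an $m$-bounded law on $A^T$, with $T\ge2$, and let $0<\varepsilon<1$. Then there is a law $\nu$ with $\bar d(\mu,\nu)\le\varepsilon$ under which the distribution of $X_t$, given the past, depends only on $t$ and the last*
$$
w\le C\,m^2\left(\frac{\log_2T}{\varepsilon}\right)^4
$$
*symbols. In particular, a classical network with $\lceil w\log_2|A|\rceil$ bits reproduces any QRNN with $m$ memory qubits within $\bar d$-distance $\varepsilon$.*

The classical network is thus an autoregressive model with a short context window. Conversely, every classical network with $c\ge1$ bits has a $c$-bounded law. Up to small changes in $\bar d$, mutual information therefore determines both quantum and classical memory to within a square and logarithmic factors.

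The proof is given in Appendices B and C. We attach to each dyadic time interval a random label of roughly $m^2$ bits, using a variant of Austin's decomposition theorem [13]. We then redraw every interval from its label alone, passing from long intervals to short ones. Each round changes few symbols. It also preserves the law of every redrawn interval exactly, which keeps the information bound from deteriorating between scales. In the end only the labels along one path of the dyadic tree have to be remembered.

For forgetful networks the dependence on $T$ disappears.

**Corollary 1 (Unbounded running time).** *Suppose the instrument is the same at every step, and let $\Phi=\sum_x\Phi_x$. Suppose there are a state $\sigma$ and an integer $\tau\ge2$ with $\frac12\|\Phi^\tau(\rho)-\sigma\|_1\le\varepsilon$ for all states $\rho$. Then one time-independent classical network with $O\big(m^2\varepsilon^{-4}\log^4(\tau/\varepsilon)\log|A|\big)$ bits has $\bar d$-error $O(\varepsilon)$ for all $T\ge\tau/\varepsilon$.*

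**The quadratic advantage.** The square in Theorem 1 cannot be avoided.

**Theorem 2 (Quadratic separation).** *For every sufficiently large $m$ there is a QRNN with at most $m$ memory qubits, no input and binary outputs, such that for every $T\ge m^2$, any classical network within $\bar d$-distance $1/2000$ of it needs $\Omega(m^2/\log m)$ bits.*

Fix $\varepsilon\le1/2000$ and let $m^2\le T\le2^{m^{o(1)}}$. Theorems 1 and 2 then show that the worst-case price of $m$ memory qubits is $m^{2+o(1)}$ bits.

The network in Theorem 2 prints about $m/\log m$ random strings of length proportional to $m$, and keeps $O(\log m)$ qubits about each. Later it measures these qubits and prints the outcomes. All strings are protected by an error-correcting code, so a small local error leaves most of them intact.

The same lower bound shows that Theorem 1 has no analogue for the global error. This gives a sequential form of the sampling separation in [5].

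**Theorem 3 (Global error).** *For every sufficiently large even $T$ there is a QRNN with $2\log_2T+O(1)$ memory qubits and binary outputs such that any classical network within total variation distance $1/50$ of it needs $\Omega(T)$ bits.*

Both separations are proved in Appendix D.

## Discussion

We have answered the memory question of [1] for the generation of measured sequences. Under the local error, quantum memory can always be substituted at a quadratic price, up to logarithmic factors, and sometimes this price has to be paid. Under the global error the price can be exponential. Hence, for sequences of length at most $2^{\mathrm{poly}(m)}$, any superpolynomial memory advantage disappears once an arbitrarily small constant fraction of the symbols may be changed.

Theorem 1 concerns memory alone and gives no efficient way to find or evaluate the classical network. That network may depend on the chosen input sequence, so there is no conflict with the separations in [6, 7].

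Several questions remain. Can the factors of $\log T$ be removed without assuming forgetfulness? If the outputs are left unmeasured and compared in the quantum earth mover's distance [14], for how many steps must the memory stay coherent? Can training discover the quadratic advantage?

## Appendix A: Information and transport

**Lemma 1 (Bounded information).** *The record of a QRNN with $m$ memory qubits is $m$-bounded. The same holds for any law whose matrices $\big(\mu(x_{\le t},x_{>t})\big)$ all have rank at most $e^m$.*

*Proof.* Given $X_{\le t}$, the memory is in some state of $m$ qubits, and $X_{>t}$ is the outcome of a fixed measurement of that state. Holevo's bound gives mutual information at most $m\ln2$.

For the second claim, write $p(y|x)$ for the law of the future given the past. These rows span a space of dimension $D\le e^m$. Choose rows $x_1,\dots,x_D$ spanning the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $p(y|x)\le Dq(y)$, where $q=\frac1D\sum_ip(\cdot|x_i)$. The mutual information is at most $\mathbb E\ln\big(p(y|x)/q(y)\big)\le\ln D$. ∎

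We write $d_H$ for the Hamming distance and $W(\alpha,\beta)=\min\mathbb E\,d_H(X,Y)$ for the unnormalised earth mover's distance. By Kantorovich duality, $W(\alpha,\beta)$ is the maximum of $\mathbb E_\beta f-\mathbb E_\alpha f$ over functions $f$ that are 1-Lipschitz for $d_H$. We call $\alpha$ *$v$-concentrated* if
$$
\ln\mathbb E_\alpha e^{\lambda(f-\mathbb E_\alpha f)}\le\lambda^2v/2
$$
for all such $f$ and all $\lambda>0$. The next lemma is standard [15, 16].

**Lemma 2 (Concentration and transport).** *A product of $v_i$-concentrated laws is $\sum_iv_i$-concentrated. The uniform law on $\{\pm1\}^k$ is $k/4$-concentrated. If $\alpha$ is $v$-concentrated, then for every $\beta$,*
$$
W(\alpha,\beta)\le\sqrt{2v\,D(\beta\|\alpha)}.
$$

*Proof.* For the first claim, integrate out one factor at a time; partial averages of a 1-Lipschitz function are 1-Lipschitz. The second then follows from Hoeffding's lemma. For the third, the Gibbs variational principle gives $\lambda(\mathbb E_\beta f-\mathbb E_\alpha f)\le D(\beta\|\alpha)+\lambda^2v/2$. Optimise over $\lambda$ and $f$. ∎

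## Appendix B: Labelling an interval

Austin [13] showed that a law with small dual total correlation is a mixture of few laws, most of which are concentrated. The next two lemmas give the form of this result that we need. The use of dual total correlation as a potential is his. We replace his iteration by a single minimisation.

**Lemma 3 (Decomposition).** *Let $X\sim\mu$ be $m$-bounded on $A^n$, and let $K$ divide $n$. There is a finitely valued random variable $V$ with $I(X;V)\le2Km$ such that the law of $X$ given any value of $V$ is $n^2/(2K)$-concentrated.*

*Proof.* Split $X$ into consecutive pieces $B_1,\dots,B_K$ of length $n/K$. Write $B_{-j}$ for all pieces except $B_j$. For a law $\alpha$ on $A^n$, define the continuous function
$$
G(\alpha)=\tfrac12H_\alpha(X)-\sum_jH_\alpha(B_j|B_{-j}).
$$
Among all finite mixtures $\mu=\sum_vp_v\alpha_v$ with positive weights, choose one that minimises $\sum_vp_vG(\alpha_v)$. A minimiser exists because the convex hull of the graph of $G$ is compact. Let $V$ be the index of the component.

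We first bound the information. The chain rule gives
$$
H(X)-\sum_jH(B_j|B_{-j})=\sum_jI(B_j;B_{>j}|B_{<j}).
$$
This is the dual total correlation. It is non-negative for every law. Under $\mu$, each term is at most $I(B_{\le j};B_{>j})\le m$. Therefore
$$
-\tfrac12H(X|V)\le\sum_vp_vG(\alpha_v)\le G(\mu)\le Km-\tfrac12H(X),
$$
which gives $I(X;V)\le2Km$.

Now fix a component $\alpha$ and a law $\beta$ supported in its support. For small $t>0$, $\gamma_t=(\alpha-t\beta)/(1-t)$ is a law with the same support as $\alpha$. Minimality implies
$$
G(\alpha)\le tG(\beta)+(1-t)G(\gamma_t),
$$
with equality at $t=0$. Put
$$
g_\alpha=-\tfrac12\ln\alpha(X)+\sum_j\ln\alpha(B_j|B_{-j}).
$$
Then $G(\alpha)=\mathbb E_\alpha g_\alpha$, and the derivative of $G(\gamma_t)$ at $t=0$ is $\mathbb E_\alpha g_\alpha-\mathbb E_\beta g_\alpha$. Differentiating the inequality at $t=0$ yields $\mathbb E_\beta(g_\beta-g_\alpha)\ge0$, that is,
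$$
D(\beta\|\alpha)\le2\sum_j\mathbb E_\beta\,D\big(\beta(\cdot|B_{-j})\,\big\|\,\alpha(\cdot|B_{-j})\big).\tag{B1}
$$

We finish with Herbst's argument [16]. Let $f$ be 1-Lipschitz and take $\beta\propto e^{\lambda f}\alpha$. Tilting a law by a function $h$ with values in an interval of length $c$ costs relative entropy
$$
\int_0^1u\operatorname{Var}_u(h)\,du\le c^2/8,
$$
where $\operatorname{Var}_u$ is the variance under the tilt by $uh$. Given $B_{-j}$, this applies with $c=\lambda n/K$. Thus (B1) gives $D(\beta\|\alpha)\le\lambda^2n^2/(4K)$.

For $\psi(\lambda)=\ln\mathbb E_\alpha e^{\lambda f}$ we have $D(\beta\|\alpha)=\lambda^2(\psi/\lambda)'$. Integrating from zero gives $\psi(\lambda)\le\lambda\mathbb E_\alpha f+\lambda^2n^2/(4K)$. ∎

We turn the information bound into a bound on the number of values by soft covering [17].

**Lemma 4 (Short labels).** *In the setting of Lemma 3, let $0<\delta<1$, $R=6Km/\delta$ and $N=\lceil4e^R/\delta^2\rceil$. There are a random label $Z\in\{0,\dots,N\}$, jointly distributed with $X$, and $n^2/(2K)$-concentrated laws $\omega_1,\dots,\omega_N$ such that*
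$$
\Pr(Z=0)\le\delta,\qquad\sum_{z\ge1}\Pr(Z=z)\,D(\mu_z\|\omega_z)\le1.\tag{B2}
$$
*Here $\mu_z$ is the law of $X$ given $Z=z$, and labels of probability zero are omitted.*

*Proof.* Take the mixture of Lemma 3 and put $\iota(x,v)=\ln\big(\alpha_v(x)/\mu(x)\big)$. The negative part of $\iota(X,V)$ has mean at most $\mathbb Ee^{-\iota}\le1$. Its positive part therefore has mean at most $2Km+1\le3Km$, and $\Pr(\iota>R)\le\delta/2$.

Draw $v_1,\dots,v_N$ independently from $p$, and set
$$
q(x)=\frac1N\sum_z\alpha_{v_z}(x),\qquad q'(x)=\frac1N\sum_z\alpha_{v_z}(x)\,\mathbf 1[\iota(x,v_z)\le R].
$$
Then $q'\le q$ and $\mathbb Eq'\le\mu$. The total mass of $\mathbb Eq'$ is at least $1-\delta/2$, and $\operatorname{Var}q'(x)\le e^R\mu(x)^2/N$. Hence
$$
\mathbb E\sum_x(\mu(x)-q(x))_+\le\delta/2+\sqrt{e^R/N}\le\delta.
$$

Fix a draw for which the sum is at most $\delta$, and put $\omega_z=\alpha_{v_z}$. For $z\ge1$ define
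$$
\Pr(X=x,Z=z)=\frac{\omega_z(x)}N\min\left\{1,\frac{\mu(x)}{q(x)}\right\},
$$
read as zero if $q(x)=0$. Assign the remaining mass $(\mu(x)-q(x))_+$ to $Z=0$. Then $X$ has law exactly $\mu$, and $\Pr(Z=0)\le\delta$.

With $\pi_z=\Pr(Z=z)$, we have $\mu_z\le\omega_z/(N\pi_z)$. So each term of the sum in (B2) is at most $\pi_z\ln\big(1/(N\pi_z)\big)\le1/N$. ∎

To *resample* a string $x$, we draw a label $z$ from $\Pr(Z=z|X=x)$ and then draw a fresh string from $\mu_z$. This operation preserves $\mu$ exactly.

For $Y=(Y_1,\dots,Y_b)$, write $\mathrm{TC}(Y)=\sum_iH(Y_i)-H(Y)$. This total correlation is the relative entropy between the joint law and the product of its marginals. It cannot increase when the $Y_i$ are processed independently.

**Lemma 5 (Resampling changes few symbols).** *Let each $Y_i\in A^n$ have an $m$-bounded law $\mu_i$, with a label as in Lemma 4. Suppose $\mathrm{TC}(Y)\le bm$, and obtain $Y'$ by resampling the $Y_i$ independently. Then the laws of $Y$ and $Y'$ are within $\bar d$-distance $\delta+3\sqrt{m/K}$.*

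*Proof.* Let $Z=(Z_1,\dots,Z_b)$ be the labels, and let $P_z$ be the law of $Y$ given $Z=z$. The law of $Y'$ given $Z=z$ is $Q_z=\bigotimes_i\mu_{i,z_i}$. Since $H(Z|Y)=\sum_iH(Z_i|Y_i)$,
$$
\mathbb E\,D(P_Z\|Q_Z)=\sum_iH(Y_i|Z_i)-H(Y|Z)=\mathrm{TC}(Y)-\mathrm{TC}(Z)\le bm.
$$

Let a star denote the marginal on the intervals with $z_i\ne0$, and put $\Omega_z=\bigotimes_{i:z_i\ne0}\omega_{i,z_i}$. Then
$$
D(P_z^*\|\Omega_z)=D(P_z^*\|Q_z^*)+\sum_{i:z_i\ne0}\mathbb E\left[\ln\frac{\mu_{i,z_i}(Y_i)}{\omega_{i,z_i}(Y_i)}\,\middle|\,Z=z\right].
$$
After averaging over $z$, the contribution of interval $i$ is the sum in (B2). Together with data processing, this gives
$$
\mathbb E\,D(P_Z^*\|\Omega_Z)\le b(m+1).
$$
Directly from (B2), we also have $\mathbb E\,D(Q_Z^*\|\Omega_Z)\le b$.

The law $\Omega_z$ is $bn^2/(2K)$-concentrated. Lemma 2, the triangle inequality and Jensen's inequality now give
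$$
\mathbb E\,W(P_Z^*,Q_Z^*)\le bn\,\frac{\sqrt{m+1}+1}{\sqrt K}\le3bn\sqrt{m/K}.
$$
For each $z$, extend an optimal coupling of $P_z^*$ and $Q_z^*$ to a coupling of $P_z$ and $Q_z$. The intervals with label zero contribute at most $\delta bn$ disagreements on average. ∎

## Appendix C: Constructing the classical network

*Proof of Theorem 1.* Let $L=\lceil\log_2T\rceil$, and pad the sequence with a constant symbol to length $2^L<2T$. The padded law, still called $\mu$, is $m$-bounded. It suffices to approximate it within $\varepsilon/2$.

Set $\delta=\varepsilon/(8L)$, and let $K$ be the least power of two with $K\ge9m/\delta^2$. The labels of Lemma 4 then fit into
$$
s=\lceil\log_2(N+1)\rceil=O(m^2/\delta^3)
$$
bits. Let $\ell$ be the least power of two with $\ell\ge s/\delta$. Then $K\le\ell=O(m^2/\delta^4)$. If $\ell\ge2^L$, we can take $\nu=\mu$. Otherwise put $J=L-\log_2\ell$.

For $0\le j\le J$, the *intervals of level $j$* are the $2^j$ consecutive intervals of length $2^{L-j}$. Those of level $J$ are the *leaves*. The marginal $\mu_U$ on any such interval $U$ is $m$-bounded, and $K$ divides its length. Fix a label for each $\mu_U$ by Lemma 4, with conditional laws $\mu_{U,z}$.

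**Resampling from long to short intervals.** Draw $Y^{(0)}\sim\mu$. For $j=1,\dots,J$, obtain $Y^{(j)}$ from $Y^{(j-1)}$ by resampling all intervals of level $j$ independently. Write $\mathrm{TC}_j$ for the total correlation between these intervals. We claim that for every $j$:

1. each interval $U$ of level $j$ has law exactly $\mu_U$ in $Y^{(j)}$;
2. $\mathrm{TC}_j(Y^{(j)})\le(2^j-1)m$.

Both statements hold for $j=0$. Suppose they hold for $j-1$. Then the intervals of level $j$ already have the correct marginals in $Y^{(j-1)}$. Writing $U_0,U_1$ for the halves of $U$, we have
$$
\mathrm{TC}_j(Y^{(j-1)})=\mathrm{TC}_{j-1}(Y^{(j-1)})+\sum_{U\text{ of level }j-1}I\big(Y^{(j-1)}_{U_0};Y^{(j-1)}_{U_1}\big).
$$
By statement 1, each mutual information is computed under $\mu_U$ and is at most $m$. The right-hand side is therefore at most $(2^j-1)m$. Resampling preserves the marginals and does not increase $\mathrm{TC}_j$, which proves the claim.

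The same calculation shows that Lemma 5 applies in every round. Each round costs at most $\delta+3\sqrt{m/K}\le2\delta$. Hence the law of $Y^{(J)}$ is within $2\delta L=\varepsilon/4$ of $\mu$.

**Generating from left to right.** Let $Z_U$ be the label used to resample $U$, and give the whole sequence a constant label. Given everything drawn up to and including the labels of level $j$, the new contents of the intervals of that level are independent, with laws $\mu_{U,Z_U}$. The labels of the two halves of $U$ are then drawn from its new content alone.

It follows that the labels form a Markov process on the tree. Each pair $(Z_{U_0},Z_{U_1})$ is drawn, with fresh randomness, from a law that depends only on $U$ and $Z_U$. The final content of a leaf likewise depends only on its label. We may therefore draw the pairs in depth-first order, as in Box 1.

> **Box 1: Classical generation algorithm**
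>
> Start with an empty list. For each leaf $F$, from left to right, do the following.
>
> **1. Forget:** Delete the pairs belonging to intervals that do not contain $F$.
>
> **2. Descend:** Visit the intervals $U\supsetneq F$ that have no stored pair, longest first. For each, draw $(Z_{U_0},Z_{U_1})$ given $Z_U$ and append this pair to the list.
>
> **3. Draw:** Draw the content of $F$ from $\mu_{F,Z_F}$.
>
> **4. Emit:** Overwrite its first $2Js$ symbols with the list, written in binary using two letters of $A$. Output the result.

Every non-constant label needed in steps 2 and 3 is contained in the stored pair of the parent interval. Without the overwriting, the output has exactly the law of $Y^{(J)}$. The overwriting changes a fraction of at most $2Ls/\ell\le\varepsilon/4$ of the symbols. The total error is thus at most $\varepsilon/2$. (Storing a hidden name in a small part of a block is a familiar device in ergodic theory [12].)

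Each emitted leaf displays the complete list from which the next leaf is generated. The emitted leaves therefore form a Markov chain. Given the past, the law of a symbol depends only on its position, the preceding leaf and the part of its own leaf already emitted. We can take $w=2\ell=O(m^2L^4/\varepsilon^4)$. ∎

*Proof of Corollary 1.* Divide time into blocks of length $n=\lceil\tau/\varepsilon\rceil$, separated by gaps of length $\tau$. Apply Theorem 1 to $n$ steps started from $\rho_0$, and to $n$ steps started from $\sigma$. Use the first classical network for the first block and independent runs of the second for all later blocks. Fill the gaps with a constant symbol. This requires a counter of $O(\log n)$ bits.

Given the true record up to the start of a gap, the law of the next block is within total variation distance $\varepsilon$ of the law started from $\sigma$. We can therefore couple the two processes block by block. A gap and the following block contribute at most $\tau+2\varepsilon n\le3\varepsilon n$ expected disagreements. For $T\ge n$, at most $3T/n$ such stretches, counting the first block, meet the first $T$ steps. ∎

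## Appendix D: Lower bounds on classical memory

For $a\in\{\pm1\}^k$, let $|a\rangle=k^{-1/2}\sum_{j=1}^ka_j|j\rangle$. The operators $k2^{-k}|b\rangle\langle b|$, for $b\in\{\pm1\}^k$, sum to the identity on $\mathbb C^k$. If $a$ is uniform and $b$ is the outcome of this measurement on $|a\rangle$, the pair has the law
$$
\pi(a,b)=\frac{(a\cdot b)^2}{k\,4^k}.
$$
Both marginals equal the uniform law $u$.

Throughout, $\theta=2/\sqrt k$. Differentiating $\mathbb E_{u\otimes u}\cos(\theta\,a\cdot b)=\cos^k\theta$ twice in $\theta$ gives
$$
\mathbb E_\pi\cos(\theta\,a\cdot b)=\cos^k\theta\,\big(1-(k-1)\tan^2\theta\big)\longrightarrow-3e^{-2}\qquad(k\to\infty).\tag{D1}
$$
In contrast, $\cos^k\theta\to e^{-2}$.

We show that independent strings of nearly full entropy cannot reach the value in (D1). The statement is in the spirit of the anti-concentration inequality of Chakrabarti and Regev [18]. The proof controls covariances by a noisy Gaussian observation, an idea taken from Eldan [19].

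**Lemma 6 (Independent strings).** *Let $k\ge2$. Let $a\sim\alpha$ and $b\sim\beta$ be independent, with $D(\alpha\|u)+D(\beta\|u)=\kappa k$. Then*
$$
\big|\mathbb E\,e^{i\theta\,a\cdot b}\big|\le\cos^k\theta+7\kappa^{1/12}.
$$

*Proof.* The cases $\kappa=0$ and $\kappa\ge1$ are immediate. Otherwise set $t=\kappa^{1/3}$. By Lemma 2, we can couple $a$ to a uniform string $\tilde a$, independently of $b$, so that
$$
\mathbb E\|a-\tilde a\|_2^2=4\,\mathbb E\,d_H(a,\tilde a)\le3k\sqrt\kappa.
$$
Let $y=b+g/\sqrt t$, where $g$ is an independent standard Gaussian vector. Define
$$
\bar b=\mathbb E[b|y],\qquad\varphi(x,y)=\mathbb E\big[e^{i\theta\,x\cdot(b-\bar b)}\,\big|\,y\big].
$$
Conditioning on $(a,y)$ shows that $|\mathbb Ee^{i\theta a\cdot b}|\le\mathbb E|\varphi(a,y)|$.

We first replace $a$ by $\tilde a$. The conditional mean minimises the mean square error, so for any fixed vector $x$,
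$$
\mathbb E\big(x\cdot(b-\bar b)\big)^2\le\mathbb E\big(x\cdot(b-y)\big)^2=\|x\|_2^2/t.
$$
Since $(a,\tilde a)$ is independent of $(b,y)$, this yields
$$
\mathbb E|\varphi(a,y)-\varphi(\tilde a,y)|\le\theta\sqrt{3k\sqrt\kappa/t}=2\sqrt3\,\kappa^{1/12}.\tag{D2}
$$

Next, let $b'$ be a conditionally independent copy of $b$ given $y$. Averaging over the uniform string $\tilde a$ gives
$$
\mathbb E|\varphi(\tilde a,y)|^2=\mathbb E\,e^{i\theta\,\tilde a\cdot(b-b')}=\mathbb E\,(\cos2\theta)^{d_H(b,b')}.
$$
For fixed $b'$, the function $x\mapsto(\cos2\theta)^{d_H(x,b')}$ has Lipschitz constant at most $1-\cos2\theta\le8/k$. Its mean under $u$ is $\cos^{2k}\theta$.

Let $\beta_y$ be the law of $b$ given $y$. The capacity bound for the Gaussian channel gives
$$
\mathbb E\,D(\beta_y\|u)=D(\beta\|u)+I(b;y)\le\kappa k+\tfrac k2\ln(1+t)\le\tfrac32kt.
$$
Applying Lemma 2 given $(y,b')$, followed by Jensen's inequality, we obtain
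$$
\mathbb E|\varphi(\tilde a,y)|^2\le\cos^{2k}\theta+8\sqrt{3t/4}\le\cos^{2k}\theta+7\sqrt t.
$$
Thus $\mathbb E|\varphi(\tilde a,y)|\le\cos^k\theta+\sqrt7\,\kappa^{1/12}$. Adding (D2) proves the lemma, since $2\sqrt3+\sqrt7<7$. ∎

We pass to many pairs by the usual direct-sum argument of information complexity [20].

**Lemma 7 (Many pairs).** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $k$ and all $r\ge1$. Let $(a_i,b_i)_{i=1}^r$ be independent pairs with law $\pi$. On the same probability space, let $S$ be finitely valued, and let $\hat a_i,\hat b_i\in\{\pm1\}^k$ be conditionally independent given $S$, for each $i$. If*
$$
\frac1r\sum_i\Pr\big((\hat a_i,\hat b_i)\ne(a_i,b_i)\big)\le\frac1{50},
$$
*then $H(S)\ge c_0rk$.*

*Proof.* Fix $i$ and condition on a value of $S$. Let $\eta$ be the conditional probability of a mismatch, and let $\alpha,\beta$ be the conditional laws of $a_i,b_i$.

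The conditional law of $(a_i,b_i)$ is within total variation distance $\eta$ of a product law, namely that of $(\hat a_i,\hat b_i)$. The factors of that product are within $\eta$ of $\alpha$ and $\beta$. So the conditional law of $(a_i,b_i)$ is within $3\eta$ of $\alpha\otimes\beta$. By Lemma 6,
$$
\mathbb E[\cos(\theta\,a_i\cdot b_i)\,|\,S]\ge-\cos^k\theta-7\kappa^{1/12}-6\eta,
$$
where $\kappa k=D(\alpha\|u)+D(\beta\|u)$.

The $a_i$ are independent and uniform, and so are the $b_i$. The average of $\kappa$ over $i$ and $S$ is therefore
$$
\frac1{rk}\sum_i\big(I(S;a_i)+I(S;b_i)\big)\le\frac{2H(S)}{rk}.
$$
Averaging and using Jensen's inequality, we find
$$
7\left(\frac{2H(S)}{rk}\right)^{1/12}+0.12\ \ge\ -\mathbb E_\pi\cos(\theta\,a\cdot b)-\cos^k\theta.
$$
By (D1), the right-hand side tends to $2e^{-2}>0.26$. We can take $c_0=\frac12\,50^{-12}$. ∎

*Proof of Theorem 2.* Put $k=\lfloor m/3\rfloor$ and $r=\lfloor k/\lceil\log_2k\rceil\rfloor$. By the Gilbert–Varshamov bound, there is a binary code for $\{\pm1\}^k$ with length $8k$ and minimum distance at least $2k$.

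The network has period $T_0=16rk$, which is at most $m^2$ for large $m$. Each period consists of $2r$ blocks of length $8k$. The memory holds $r$ registers of $\lceil\log_2k\rceil$ qubits, a buffer of $k$ bits and a counter modulo $T_0$. For large $m$ this is at most $3k\le m$ qubits. For $i=1,\dots,r$, the network acts as follows.

- At the start of block $i$, it draws a uniform $a_i$, writes it to the buffer and prepares $|a_i\rangle$ in register $i$.
- At the start of block $r+i$, it measures register $i$ as above and writes the outcome $b_i$ to the buffer.

During every block it prints the codeword of the buffer. Controlled by the counter, these operations form one fixed channel. The pairs $(a_i,b_i)$ of a period are independent with law $\pi$.

Suppose a classical network is within $\bar d$-distance $1/2000$ for some $T\ge m^2$. Take an optimal coupling, and extend it to include the classical memory states. Complete periods cover at least half of the $T$ steps. Hence some period has at most $T_0/1000$ expected disagreements.

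Let $S$ be the classical state at the midpoint of that period. Decode the classical blocks to nearest codewords, obtaining $\hat a_i$ and $\hat b_i$. These are conditionally independent given $S$. A wrongly decoded pair requires at least $k$ disagreements in its two blocks. The average mismatch probability is therefore at most
$$
\frac{T_0}{1000\,rk}=0.016<\frac1{50}.
$$
Lemma 7 gives $H(S)\ge c_0rk=\Omega(m^2/\log m)$. ∎

**Remark.** For general $m$-bounded laws the logarithm in this lower bound can be removed. Under $\pi$, Jensen's inequality gives $I(a;b)\le\ln\mathbb E_\pi[(a\cdot b)^2/k]\le\ln3$. With $r=k$, the encoded sequence has mutual information at most $k\ln3+k\ln2$ across every cut, while Lemma 7 forces $\Omega(k^2)$ bits.

*Proof of Theorem 3.* Let $T=2k$. The memory consists of a counter and a register with basis $|0\rangle,\dots,|k\rangle$, initially in the state $k^{-1/2}\sum_{j=1}^k|j\rangle$.

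At step $t\le k$, the network prints a uniform sign $a_t$ and multiplies the basis vector $|t\rangle$ by $a_t$. After $k$ steps the register holds $|a\rangle$.

At step $k+t$ it applies the isometry
$$
|t\rangle\mapsto|0\rangle|-\rangle,\qquad|j\rangle\mapsto|j\rangle|+\rangle\quad(j\ne t),
$$
whose second factor is the output qubit. We measure this qubit in the computational basis and read the outcomes $0,1$ as $b_t=+1,-1$. The register ends in $|0\rangle$, and the string $b$ has amplitude $a\cdot b/\sqrt{k2^k}$. The record $(a,b)$ therefore has law $\pi$.

A classical network within total variation distance $1/50$ can be coupled to this record with mismatch probability at most $1/50$. Apply Lemma 7 with $r=1$, taking for $S$ its state after $k$ steps. This gives $H(S)\ge c_0T/2$. ∎

## References

1. Bondarenko, D., Salzmann, R. & Schmiesing, V.-S. Learning quantum processes with memory – quantum recurrent neural networks. arXiv:2301.08167 (2023).
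2. Gu, M., Wiesner, K., Rieper, E. & Vedral, V. Quantum mechanics can reduce the complexity of classical models. *Nat. Commun.* **3**, 762 (2012).
3. Elliott, T. J. *et al.* Extreme dimensionality reduction with quantum modeling. *Phys. Rev. Lett.* **125**, 260501 (2020).
4. Glasser, I., Sweke, R., Pancotti, N., Eisert, J. & Cirac, J. I. Expressive power of tensor-network factorizations for probabilistic modeling. arXiv:1907.03741 (2019).
5. Ambainis, A., Schulman, L. J., Ta-Shma, A., Vazirani, U. & Wigderson, A. The quantum communication complexity of sampling. *SIAM J. Comput.* **32**, 1570 (2003).
6. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. & de Wolf, R. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.* **38**, 1695 (2008).
7. Anschuetz, E. R., Hu, H.-Y., Huang, J.-L. & Gao, X. Interpretable quantum advantage in neural sequence learning. *PRX Quantum* **4**, 020338 (2023).
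8. Harsha, P., Jain, R., McAllester, D. & Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory* **56**, 438 (2010).
9. Sharan, V., Kakade, S., Liang, P. & Valiant, G. Prediction with a short memory. *Proc. STOC* (2018); arXiv:1612.02526.
10. Sundar, R. & Elliott, T. J. Quantum dimension reduction of hidden Markov models. arXiv:2601.16126 (2026).
11. Feng, P. & Meng, C. Recursive memory for prediction and generation. arXiv:2611.13760 (2026).
12. Ornstein, D. S. *Ergodic Theory, Randomness, and Dynamical Systems* (Yale University Press, 1974).
13. Austin, T. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* **128**, 1 (2018).
14. De Palma, G., Marvian, M., Trevisan, D. & Lloyd, S. The quantum Wasserstein distance of order 1. *IEEE Trans. Inf. Theory* **67**, 6627 (2021).
15. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **32**, 445 (1986).
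16. Boucheron, S., Lugosi, G. & Massart, P. *Concentration Inequalities* (Oxford University Press, 2013).
17. Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory* **59**, 7071 (2013).
18. Chakrabarti, A. & Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* **41**, 1299 (2012).
19. Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530 (2018).
20. Bar-Yossef, Z., Jayram, T. S., Kumar, R. & Sivakumar, D. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **68**, 702 (2004).
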